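\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newcommand{\alg}{Root-DP}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}

\newtheorem{Thm}{Theorem}
\newtheorem{Def}{Definition}
\newtheorem{Lem}{Lemma}
\newtheorem{Ass}{Assumption}
\newtheorem{Rem}{Remark}
\newtheorem{Cor}{Corollary}
\newtheorem{Pro}{Proposition}

\title{Root-DP: Dimension-Free Differentially Private Non-Convex Learning\\ at the Square Root of the Released Model Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider choosing one of $M$ models to minimize a non-convex objective that is a Lipschitz function of a $D$-dimensional statistic with $l_2$ sensitivity $\Delta$. Under differential privacy (DP), the Gaussian mechanism has error of order $\Delta\sqrt D$ and the exponential mechanism has error of order $\Delta\log M$. We show that error of order $\Delta\sqrt{\log M}$ is always achievable. The bound needs no convexity, smoothness or linearity, and it depends neither on $D$, which may be infinite, nor on the data domain. For constant $\epsilon$ it is optimal up to a factor $\log(1/\delta)$. The same conclusion holds for an arbitrary, possibly discontinuous, learning rule with $M$ outputs: one can privately return what the rule would have returned on a dataset with a nearby statistic. For models with $d$ parameters and statistics that average $N$ records, we obtain global excess risk and gradient norm $\tilde{\mathcal O}(\sqrt d/N)$, which is the rate of convex problems. We also determine the optimal exponent under $l_p$ sensitivity for every $p\in[1,2]$. These results follow from a general reduction that turns any DP mechanism that tells datasets apart pairwise into a DP selection procedure. The procedure, called {\alg}, assumes a trusted curator and is not computationally efficient.
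\end{abstract}

\section{Introduction}
\label{sec:intro}

Many learning systems process their data in a space that is much larger than the model they release. Examples include selecting features for a kernel machine, fitting a generator against a large family of discriminators, and compressing a large predictor into a small one. Such tasks have the form
\begin{equation}
\label{eq:problem}
\min_{x\in\cX} f(x;S)\triangleq \ell\big(x,\Phi(S)\big),
\end{equation}
where $S$ is the dataset, $\Phi(S)$ is a statistic in a Hilbert space $\cH$ of dimension $D\le\infty$, and $\cX$ is a set of $M$ models. In a typical distributed instance, $n$ nodes hold $J$ records each and $\Phi(S)=\frac1N\sum_{i,j}\varphi(z_{ij})$ is an average of $N=nJ$ bounded feature vectors. One record then moves $\Phi$ by $\Delta=\mathcal O(1/N)$. We only assume that $\ell$ is Lipschitz in its second argument. After discretization, a model with $d$ real parameters has $\log M=\tilde{\mathcal O}(d)$.

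The usual way to make non-convex learning private is to add Gaussian noise to gradients. Zhu \textit{et al.}~\cite{zhu25} refine this approach for decentralized networks, and improve accuracy by scheduling the clipping bounds and noise levels. Their guarantee concerns stationarity, and its noise term grows with the dimension in which the noise is added. Their work raises a more basic issue, namely how much of the accuracy lost to Gaussian noise is required by privacy.

Two general tools solve Problem~\eqref{eq:problem} globally. Adding Gaussian noise to $\Phi(S)$ gives an error of order $\Delta\sqrt D$, which is useless in high dimension. The exponential mechanism~\cite{mt07} gives $\Delta\log M$. This is $\tilde{\mathcal O}(d/N)$ for $d$ parameters, whereas convex problems admit $\tilde{\mathcal O}(\sqrt d/N)$~\cite{bst14}. If $\ell$ is \emph{linear} in the statistic, then only $M$ projections of the Gaussian noise matter, and the error drops to $\Delta\sqrt{\log M}$. This argument is unavailable once $\ell$ contains, say, an inner optimization over variables that are never released. We therefore ask:
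\textit{Is the privacy cost of Problem~\eqref{eq:problem} always the square root of the size of the released model, whatever the objective and the ambient dimension?}

We prove that it is. Our contributions are as follows.
\begin{itemize}
\item We give a general reduction, {\alg}. Take any learning rule $\pi$ with $M$ outputs and any DP mechanism $\cM$. On input $S$, {\alg} privately returns $\pi(T)$ for a dataset $T$ that $\cM$ cannot separate from $S$ by a Bhattacharyya distance of more than $\tilde{\mathcal O}(\log M)$ (Proposition~\ref{pro:privacy} and Theorem~\ref{thm:general}). The number of possible datasets does not enter.

\item Taking $\cM$ to be the Gaussian mechanism, we solve Problem~\eqref{eq:problem} with error $\tilde{\mathcal O}(\Delta\sqrt{\log M})$ in every dimension (Theorem~\ref{thm:hilbert} and Corollary~\ref{cor:risk}). To our knowledge, the best general bound known before was of order $\Delta\min\{\sqrt D,\log M\}$.

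\item We show that the optimal error under $l_p$ sensitivity is $\tilde\Theta(\Delta(\log M)^{1/p})$ for every $p\in[1,2]$ (Theorem~\ref{thm:lp}). For averages over a finite record domain, we also give an explicit variant with the optimal dependence on $\epsilon$ (Proposition~\ref{pro:explicit}).
\end{itemize}
In this summary $\epsilon$ is a constant, and tildes hide logarithms of $1/\delta$ and of discretization parameters.

The results are information-theoretic and hold in the central model, where only the output is observed. That model requires more trust than the per-node model of~\cite{zhu25}. We also do not settle the optimal stationarity rate for arbitrary smooth empirical risks, since these need not have the form~\eqref{eq:problem} with $\Delta=\mathcal O(1/N)$.

\section{Preliminary and Related Work}

\textbf{Differential privacy.}
Let $\cD$ be a set of datasets with a symmetric adjacency relation $S\sim S'$, for instance differing in one record. We write $(t)_+=\max\{t,0\}$.

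\begin{Def}[$(\epsilon,\delta)$-DP~\cite{dr14}]
A mechanism $\cM$ assigns an output distribution to every $S\in\cD$. It is $(\epsilon,\delta)$-DP if $\Pr[\cM(S')\in O]\le e^\epsilon\Pr[\cM(S)\in O]+\delta$ for all $S\sim S'$ and all events $O$.
\end{Def}

If the outputs have densities $p_S$ with respect to a common measure, this is equivalent to $\int(p_{S'}-e^\epsilon p_S)_+\le\delta$ for all $S\sim S'$. We use two standard mechanisms.

\begin{Pro}[Gaussian mechanism~{\cite[Theorem A.1]{dr14}}]
\label{pro:gauss}
Let $\Phi:\cD\to\R^D$ have $l_2$ sensitivity at most $\Delta$ and let $\epsilon\in(0,1)$. Releasing $\Phi(S)+\mathcal N(0,\sigma^2I_D)$ is $(\epsilon,\delta)$-DP if $\sigma>\Delta\sqrt{2\ln(1.25/\delta)}/\epsilon$.
\end{Pro}

\begin{Pro}[Exponential mechanism~\cite{mt07,dr14}]
\label{pro:exp}
Let $c_x(S)$ be at most $M$ costs, each changing by at most $1$ between adjacent datasets. Sampling $\hat x$ with probability proportional to $e^{-\epsilon c_x(S)/2}$ is $(\epsilon,0)$-DP. With probability at least $1-\beta$, $c_{\hat x}(S)\le\min_xc_x(S)+\frac2\epsilon\ln\frac M\beta$.
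\end{Pro}

\textbf{Private non-convex learning.}
For smooth Lipschitz empirical risks, gradient perturbation with variance reduction reaches gradient norm $\tilde{\mathcal O}((\sqrt d/N)^{2/3})$~\cite{arora23,tc22}. On bounded domains, a warm start from the exponential mechanism gives $\tilde{\mathcal O}(d^{2/3}/N)$~\cite{luw24}. Objective perturbation~\cite{cms11} has been studied over discrete non-convex domains~\cite{neel20}, and more recently with quadratic noise~\cite{cc26} and with finitely many gradient steps~\cite{wa26}. These works treat sums of per-record losses and release all the variables that they optimize.

\textbf{Private selection.}
For arbitrary scores of bounded sensitivity, the $\log M$ error of the exponential mechanism cannot be improved, even under approximate DP~\cite{su17}. Under pure DP it cannot be improved even for linear functions of a statistic with bounded $l_2$ sensitivity~\cite{ht10}. So our result needs both $\delta>0$ and a geometric assumption. For linear objectives, dimension-free bounds follow from Gaussian process noise~\cite{hrw13}. For convex problems, bounds in terms of Gaussian width appear in~\cite{ntz13,ttz14}. Applied to an objective with hidden variables, a width bound pays for the hidden variables too.

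\textbf{Privacy from robustness.}
The closest constructions to ours are the inverse sensitivity mechanism~\cite{ad20} and the transformations of robust estimators into private ones~\cite{hkmn23,auz23}. They score an output by the number of records that must change to produce it, and they return the answer of a dataset at Hamming distance about $\log M$. This gives only $\Delta\log M$ for Problem~\eqref{eq:problem}. We also search over other datasets, but we weight them by the likelihood of a noisy observation, in the spirit of the projection mechanism~\cite{ntz13}. Square-root likelihoods come from the testing approach to estimation of Le Cam and Birg\'e~\cite{lecam73,birge83}. The idea of building a Markov chain from a dual measure on pairs comes from Ball's work on Lipschitz extension~\cite{ball92}. The step that we believe is new is to take a high root of the resolvent of that chain, which removes all dependence on the data domain.

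\section{Algorithm Development}
\label{sec:alg}

Throughout, $0<\epsilon\le1$ and $0<\delta\le1/2$, and we set
\begin{equation}
\label{eq:params}
\Lambda=\ln\frac{100}{\epsilon\delta},\qquad r=\frac{7\Lambda}{\epsilon}.
\end{equation}

\textbf{Learning model.}
A \emph{learning rule} is any map $\pi:\cD\to\cX$ with $|\cX|=M$. The rule is public and need not be stable in any sense. For Problem~\eqref{eq:problem}, we let $\pi(S)$ be a global minimizer and use the following assumptions.

\begin{Ass}[Sensitivity]
\label{ass:sens}
$\cH$ is a real Hilbert space, $\Delta>0$, and $\|\Phi(S)-\Phi(S')\|\le\Delta$ whenever $S\sim S'$.
\end{Ass}

\begin{Ass}[Lipschitz dependence on the statistic]
\label{ass:lip}
For all $x\in\cX$ and all $S,T\in\cD$, $|f(x;S)-f(x;T)|\le G\|\Phi(S)-\Phi(T)\|$.
\end{Ass}

We describe the algorithm for finite $\cD$. No bound will depend on $|\cD|$, and infinite domains are handled by compactness. A \emph{kernel} is a stochastic matrix $P$ indexed by $\cD$. Algorithm~\ref{alg:root} uses a data-independent distribution $\cP$ over kernels and a first-stage mechanism $\cM$ with densities $p_S$. Such densities always exist when $\cD$ is finite.

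\begin{algorithm}[t]
\caption{{\alg}}
\label{alg:root}
\begin{algorithmic}[1]
\STATE \textbf{Input:} dataset $S$; public rule $\pi$, mechanism $\cM$, kernel distribution $\cP$ and exponent $r$.
\STATE Draw $P\sim\cP$ and form the stochastic matrix $W=\sum_{k\ge0}2^{-k-1}P^k$.
\STATE Draw $y\sim\cM(S)$.
\STATE For every $x\in\cX$, compute
\begin{equation}
\label{eq:v}
v_x(S,y)=\sum_{T:\,\pi(T)=x}W(S,T)\sqrt{p_T(y)}.
\end{equation}
\STATE Output $\hat x=x$ with probability $q_S(x\mid y)\propto v_x(S,y)^{1/r}$.
\end{algorithmic}
\end{algorithm}

The weight $v_x$ is obtained by running a random walk from $S$ for a geometric number of steps and letting its endpoint $T$ vote for $\pi(T)$. Three ingredients make this work.

\textbf{Likelihood weights.}
The vote of $T$ has size $\sqrt{p_T(y)}$. Relative to the vote of the true dataset, its expected size is $e^{-b(S,T)}$, where
\[
b(S,T)=-\ln\int\sqrt{p_S\,p_T}
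\]
is the Bhattacharyya distance. For Gaussian noise, $b(S,T)=\|\Phi(S)-\Phi(T)\|^2/(8\sigma^2)$ in every dimension. In high dimension, $y$ is useless as an estimate of $\Phi(S)$, but it still rules out any one distant dataset. The quadratic growth of $b$ is the source of the square root in our bounds.

\textbf{A high root.}
Since $PW\le2W$ entrywise, one step of the walk at most doubles $v_x$ on average. It may still increase $v_x$ enormously along a rare edge. After taking the $r$-th root, an increase by a factor $e^a$ has probability at most $2e^{-ar}$. So the root turns a bound on an average into the tail bound that DP requires. It costs a factor $r$ in the exponent of the utility bound.

\textbf{A random kernel.}
One kernel protects only the edges that it is likely to use. However, for every distribution over adjacent pairs there is a kernel that protects that distribution, and all kernels satisfy the same utility bound. A minimax argument then gives a single $\cP$ that protects every pair.

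\section{Theoretical Analysis}

We first state the guarantees of Algorithm~\ref{alg:root} for an arbitrary first stage.

\begin{Pro}[Privacy guarantee]
\label{pro:privacy}
Let $\cD$ be finite, let $\pi$ be any learning rule, and let $\cM$ be $(\epsilon/2,\delta/2)$-DP. There is a finitely supported distribution $\cP$, independent of the input dataset, for which Algorithm~\ref{alg:root} with $r$ as in~\eqref{eq:params} is $(\epsilon,\delta)$-DP. This remains true if $P$ and $y$ are released too.
\end{Pro}
\begin{proof}
See Appendix~\ref{app:privacy}.
\end{proof}

\begin{Thm}[From pairwise separation to selection]
\label{thm:general}
For every $\cP$, every $S\in\cD$ and every $t\ge0$, the output of Algorithm~\ref{alg:root} satisfies
\[
\Pr\big[\hat x=\pi(T)\text{ for some $T$ with }b(S,T)\le t\big]\ \ge\ 1-2Me^{-t/r}.
\]
\end{Thm}
\begin{proof}
See Appendix~\ref{app:utility}.
\end{proof}

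Our main result is the Gaussian case. For $x\in\cX$ define
\[
\rho(x,S)=\inf\big\{\|\Phi(T)-\Phi(S)\|:\ T\in\cD,\ \pi(T)=x\big\},
\]
with $\inf\emptyset=\infty$. This is how far the statistic must move before the rule outputs $x$.

\begin{Thm}[Square-root law]
\label{thm:hilbert}
Let $\cD$ be any set, let $\Phi$ satisfy Assumption~\ref{ass:sens}, and let $\pi$ be any learning rule with $M$ outputs. There is an $(\epsilon,\delta)$-DP mechanism such that, for every $S\in\cD$ and every $\beta\in(0,1)$, with probability at least $1-\beta$,
\begin{equation}
\label{eq:main}
\rho(\hat x,S)\le\frac{23\,\Lambda\,\Delta}{\epsilon^{3/2}}\sqrt{\ln\frac{2M}{\beta}}.
\end{equation}
Moreover, $\E[\rho(\hat x,S)^2]\le504\,\Lambda^2\Delta^2\ln(6M)/\epsilon^3$.
\end{Thm}
\begin{proof}
See Appendix~\ref{app:utility}.
\end{proof}

\begin{Rem}[Post-processing is not enough]
Algorithm~\ref{alg:root} looks at the data again after drawing $y$. This is necessary even for $M=2$. Let $y=\Phi(S)+\mathcal N(0,\sigma^2I_D)$, and let $\Phi(S)$ be either $0$ or uniform on $\{\pm\sigma D^{-1/4}\}^D$, with equal probability. The $\chi^2$ divergence of the second law of $y$ from the first is $\cosh(D^{-1/2})^D-1\le\sqrt e-1$. Hence their total variation distance is below $1/2$. For $\ell(\pm1,v)=\pm(\|v\|-\sigma D^{1/4}/2)$, every choice based on $y$ alone therefore has expected excess risk at least $\sigma D^{1/4}/4$.
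\end{Rem}

We now return to Problem~\eqref{eq:problem}. In parts (b) and (c) the parameter is continuous.

\begin{Cor}[Model utility]
\label{cor:risk}
Let Assumption~\ref{ass:sens} hold. In each case below there is an $(\epsilon,\delta)$-DP mechanism with the stated guarantee for every $S$.
\begin{enumerate}
\item[(a)] If $|\cX|=M$ and Assumption~\ref{ass:lip} holds, then
\[
\E f(\hat x;S)-\min_xf(x;S)\le\frac{46\,G\Lambda\Delta\sqrt{\ln(6M)}}{\epsilon^{3/2}}.
\]
\item[(b)] If $\cX$ is any subset of a ball of radius $A$ in $\R^d$, Assumption~\ref{ass:lip} holds, and every $f(\cdot;S)$ is $L$-Lipschitz, then
\[
\E f(\hat x;S)-\inf_xf(x;S)=\mathcal O\left(\frac{G\Lambda\Delta}{\epsilon^{3/2}}\sqrt{d\ln\Big(2+\frac{AL}{G\Delta}\Big)}\right).
\]
\item[(c)] If every $f(\cdot;S)$ is $L$-smooth on $\R^d$ with $f(0;S)-\inf_xf(x;S)\le F_0$, and $\|\nabla f(x;S)-\nabla f(x;T)\|\le G\|\Phi(S)-\Phi(T)\|$ for all $x,S,T$, then
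\[
\E\|\nabla f(\hat x;S)\|=\mathcal O\left(\frac{G\Lambda\Delta}{\epsilon^{3/2}}\sqrt{d\ln\Big(2+\frac{LF_0}{G^2\Delta^2}\Big)}\right).
\]
\end{enumerate}
\end{Cor}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

With $\Delta=\mathcal O(1/N)$, both (b) and (c) are $\tilde{\mathcal O}(\sqrt d/N)$. The next theorem shows that the square root is optimal, and describes how the exponent changes with the geometry of the statistic.

\begin{Thm}[Optimal exponents]
\label{thm:lp}
Let $1\le p\le2$, and replace $\cH$ by $l_p$ in Assumptions~\ref{ass:sens} and~\ref{ass:lip}.
\begin{enumerate}
\item[(a)] Every instance of Problem~\eqref{eq:problem} has an $(\epsilon,\delta)$-DP mechanism with expected excess risk at most
$2G\Delta\big(504\,\Lambda^2\ln(6M)/\epsilon^3\big)^{1/p}$.
\item[(b)] Let $M\ge2$ and $\delta\le\epsilon/10$. There is an instance on which every $(\epsilon,\delta)$-DP mechanism has expected excess risk at least $G\Delta\lfloor\log_2M\rfloor^{1/p}/(10\epsilon)$ for some dataset.
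\end{enumerate}
\end{Thm}
\begin{proof}
See Appendix~\ref{app:lp}. Part (b) is a standard coordinatewise testing argument, included for completeness.
\end{proof}

\begin{Rem}[Tightness]
The instance in (b) is linear in the statistic. So for $p=2$ and constant $\epsilon$, arbitrary Lipschitz objectives in arbitrary dimension are harder than linear ones by at most a factor $\mathcal O(\log(1/\delta))$ in the minimax sense. As $\epsilon\to0$ our bounds differ by a further factor $\epsilon^{-1/2}$, which we have not been able to remove in general.
\end{Rem}

For averages over a finite record domain we can remove this factor, at the price of the fourth root of the length of a record. This variant needs no random kernel.

\begin{Pro}[Explicit variant]
\label{pro:explicit}
Let $\cD=\cZ^N$ with $\cZ$ finite, let $\mathrm{Ham}$ denote Hamming distance, and let $\Phi(S)=\frac1N\sum_i\varphi(z_i)$ with $\|\varphi\|\le1$. Fix $\beta\in(0,1)$ and put
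\[
\sigma=\frac{6\sqrt{\ln(3/\delta)}}{N\epsilon},\qquad w=\sqrt{2\ln(4|\cZ|/\beta)}.
\]
Draw $y=\Phi(S)+\mathcal N(0,\sigma^2I)$ in the span of $\varphi(\cZ)$. Then sample $\hat x\in\pi(\cD)$ with probability proportional to $e^{-\epsilon c_x/4}$, where
\[
c_x=\min_{T:\,\pi(T)=x}\Big\{\mathrm{Ham}(S,T)+\frac{N}{4\sigma w}\|y-\Phi(T)\|^2\Big\}.
\]
This mechanism is $(\epsilon,\delta)$-DP, and with probability at least $1-\beta$,
\[
\rho(\hat x,S)\le\frac{12\sqrt{\ln(2M/\beta)}}{N\epsilon}\Big(\ln\frac{4|\cZ|}\beta\cdot\ln\frac3\delta\Big)^{1/4}.
\]
\end{Pro}
\begin{proof}
See Appendix~\ref{app:explicit}.
\end{proof}

\section{Applications}

We give three consequences for constant $\epsilon$. In each of them, the part of the computation that is not released has no effect on the privacy cost beyond norm bounds.

\subsection{Model selection with fitted weights}
Let $\mathcal K$ be a reproducing kernel Hilbert space whose feature map satisfies $\|\kappa_a\|\le1$. Records are pairs $(a,c)$ with $|c|\le1$. To each of $M$ configurations $x$, attach an arbitrary nonempty set $\mathcal G_x\subset\mathcal K$ of predictors of norm at most $A$. These sets may be non-convex and infinite-dimensional. Score a configuration by its best fit,
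\[
f(x;S)=\inf_{g\in\mathcal G_x}\frac1N\sum_{i=1}^N\big(g(a_i)-c_i\big)^2 .
\]
We have $(g(a)-c)^2=\langle(g,-1)^{\otimes2},(\kappa_a,c)^{\otimes2}\rangle$, and an infimum of $G$-Lipschitz functions is $G$-Lipschitz. So both assumptions hold with $\varphi(a,c)=(\kappa_a,c)^{\otimes2}$, $\Delta=4/N$ and $G=1+A^2$. Corollary~\ref{cor:risk}(a) gives excess risk $\tilde{\mathcal O}((1+A^2)\sqrt{\log M}/N)$.

For the choice of $s$ out of $m$ input features with constant $A$, this is $\tilde{\mathcal O}(\sqrt{s\log m}/N)$. The exponential mechanism guarantees $\mathcal O(s\log m/N)$, and a Gaussian width bound pays for all of $\bigcup_x\mathcal G_x$.

\subsection{Adversarial training of generators}
Let $Q_x$ be a generative model with $d$ bounded parameters, and let $\mathcal G$ be any nonempty set of discriminators in the unit ball of $\mathcal K$. The objective
\[
f(x;S)=\sup_{g\in\mathcal G}\Big\{\frac1N\sum_{i=1}^Ng(z_i)-\E_{Q_x}g\Big\}
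\]
satisfies the assumptions with $\varphi(z)=\kappa_z$, $\Delta=2/N$ and $G=1$. If it is Lipschitz in $x$, Corollary~\ref{cor:risk}(b) returns a generator whose value is within $\tilde{\mathcal O}(\sqrt d/N)$ of the global min--max value. The game need not be convex or concave, and the complexity of $\mathcal G$ does not appear.

\subsection{Compression of a large model}
Let $\Phi(S)$ minimize $\frac1N\sum_ih(\theta;z_i)+\frac\lambda2\|\theta\|^2$ over a Hilbert space, where each $h(\cdot;z)$ is convex and $G$-Lipschitz. Strong convexity gives $\Delta=2G/(\lambda N)$~\cite{cms11}. Let $\mathsf C$ be any deterministic procedure that compresses a model to $B$ bits, such as pruning, quantization or distillation on public inputs. Apply Theorem~\ref{thm:hilbert} to $\pi=\mathsf C\circ\Phi$. With high probability, the private output is exactly $\mathsf C(\theta)$ for some $\theta$ with
\[
\|\theta-\Phi(S)\|=\tilde{\mathcal O}\big(G\sqrt B/(\lambda N)\big).
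\]
Adding noise before compressing gives the same statement with $\sqrt D$ in place of $\sqrt B$.

\section{Conclusion}
When a learning problem depends on the data through a statistic of bounded $l_2$ sensitivity, its privacy cost grows only as the square root of the number of bits released. This holds without convexity and in every dimension, and the exponent is optimal. Three questions remain open: the exact dependence on $\epsilon$ for general statistics, the optimal error under $l_p$ sensitivity for $p>2$, and the classes of objectives for which the rate can be attained efficiently.

\appendix
\begin{center}
\Large\textbf{Appendix}
\end{center}

\section{Proof of Proposition~\ref{pro:privacy}}
\label{app:privacy}

Put $a=\epsilon/6$. Fix a kernel $P$ and write
\[
u_x(S,y)=v_x(S,y)^{1/r},\qquad Z(S,y)=\sum_xu_x(S,y),
\]
so that $q_S(x\mid y)=u_x(S,y)/Z(S,y)$. Since $W(S,S)\ge1/2$,
\begin{equation}
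\label{eq:self}
v_{\pi(S)}(S,y)\ge\tfrac12\sqrt{p_S(y)}.
\end{equation}
Thus $Z(S,y)>0$ whenever $p_S(y)>0$. If $Z(S,y)=0$, let $q_S(\cdot\mid y)$ be uniform. When $p_S(y)>0$, define the \emph{overshoot} of $S'$ over $S$ as
\[
o(S,S';y)=\frac1{Z(S,y)}\sum_x\big(u_x(S',y)-e^au_x(S,y)\big)_+ .
\]

\subsection{Bounding the overshoot}

\begin{Lem}
\label{lem:root}
If $p_S(y)>0$, then $\sum_{S'}P(S,S')\,o(S,S';y)\le2e^{-\Lambda}$.
\end{Lem}

\begin{proof}
We suppress $y$. The identity $W=\frac12I+\frac12PW$ gives $PW\le2W$ entrywise. By~\eqref{eq:v}, for every $x$,
\begin{equation}
\label{eq:double}
\sum_{S'}P(S,S')v_x(S')\le2v_x(S).
\end{equation}
We claim that
\begin{equation}
\label{eq:perx}
\sum_{S'}P(S,S')\big(u_x(S')-e^au_x(S)\big)_+\le2e^{-a(r-1)}u_x(S).
\end{equation}
If $v_x(S)=0$, then~\eqref{eq:double} shows that both sides vanish. Otherwise, we use the inequality $(t-e^a)_+\le e^{-a(r-1)}t^r$ for $t\ge0$. It is trivial for $t<e^a$, and for $t\ge e^a$ its right side is at least $t$. With $t=u_x(S')/u_x(S)$ we have $t^r=v_x(S')/v_x(S)$, so~\eqref{eq:perx} follows from~\eqref{eq:double}.

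Now sum~\eqref{eq:perx} over $x$ and divide by $Z(S)$. The lemma follows because $a(r-1)=(7\Lambda-\epsilon)/6\ge\Lambda$.
\end{proof}

The next lemma accounts for the normalizing constants.

\begin{Lem}
\label{lem:normalize}
If $p_S(y)>0$ and $p_{S'}(y)>0$, then
\[
\sum_x\big(q_{S'}(x\mid y)-e^{\epsilon/2}q_S(x\mid y)\big)_+\le\frac{o(S,S';y)+o(S',S;y)}a .
\]
\end{Lem}

\begin{proof}
We again suppress $y$. The left side is at most $1$, so we may assume $o(S',S)\le a$. Summing $u_x(S)\le e^au_x(S')+(u_x(S)-e^au_x(S'))_+$ over $x$ gives
\[
Z(S)\le(e^a+a)Z(S')\le e^{2a}Z(S').
\]
Hence $q_{S'}(x)\le e^{2a}u_x(S')/Z(S)$. Since $\epsilon/2=3a$, the left side is at most $e^{2a}o(S,S')$. Finally, $e^{2a}\le e^{1/3}\le1/a$.
\end{proof}

\subsection{Privacy on average over adjacent pairs}

Given $P$, the pair $(y,\hat x)$ has density $p_S(y)q_S(x\mid y)$. Let $\mathcal E$ be the finite set of ordered adjacent pairs, which we may assume is nonempty. For $(S,S')\in\mathcal E$ let
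\[
h_P(S,S')=\int\sum_x\big(p_{S'}(y)q_{S'}(x\mid y)-e^\epsilon p_S(y)q_S(x\mid y)\big)_+\,dy .
\]

\begin{Lem}
\label{lem:average}
For every probability distribution $\nu$ on $\mathcal E$ there is a kernel $P$ with $\E_\nu h_P\le0.98\,\delta$.
\end{Lem}

\begin{proof}
First fix any kernel and any $(S,S')\in\mathcal E$. Let $m=\min\{p_{S'},e^{\epsilon/2}p_S\}$. Privacy of $\cM$ gives $\int(p_{S'}-m)\le\delta/2$. Since $m\le e^{\epsilon/2}p_S$, we have pointwise
\[
p_{S'}q_{S'}-e^\epsilon p_Sq_S\le(p_{S'}-m)\,q_{S'}+m\,\big(q_{S'}-e^{\epsilon/2}q_S\big).
\]
Where $m>0$, both densities are positive and Lemma~\ref{lem:normalize} applies. Also $m\le2p_S$ and $m\le p_{S'}$. Writing $\bar o(S,S')=\E_{y\sim p_S}\,o(S,S';y)$, we obtain
\begin{equation}
\label{eq:pair}
h_P(S,S')\le\frac\delta2+\frac2a\big(\bar o(S,S')+\bar o(S',S)\big).
\end{equation}

Now let $\bar\nu(S,S')=\frac12(\nu(S,S')+\nu(S',S))$, and let $\bar\nu_1$ be its first marginal. Choose $P(S,S')=\bar\nu(S,S')/\bar\nu_1(S)$ if $\bar\nu_1(S)>0$, and $P(S,S)=1$ otherwise. By Lemma~\ref{lem:root},
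\[
\E_\nu\big[\bar o(S,S')+\bar o(S',S)\big]
=2\sum_S\bar\nu_1(S)\,\E_{y\sim p_S}\sum_{S'}P(S,S')\,o(S,S';y)\le4e^{-\Lambda}.
\]
Combining this with~\eqref{eq:pair} and $e^{-\Lambda}=\epsilon\delta/100$ gives
\[
\E_\nu h_P\le\frac\delta2+\frac{48}\epsilon\cdot\frac{\epsilon\delta}{100}=0.98\,\delta.\qedhere
\]
\end{proof}

\subsection{Privacy for every adjacent pair}

Let $C\subset\R^{\mathcal E}$ be the convex hull of the vectors $h_P$ over all kernels. Let $U$ be the open convex set of vectors with all coordinates below $\delta$. Suppose that $C\cap U=\emptyset$. Then there is a nonzero $\nu\in\R^{\mathcal E}$ with
\[
\inf_{h\in C}\langle\nu,h\rangle\ge\sup_{g\in U}\langle\nu,g\rangle .
\]
The right side is finite, which forces $\nu\ge0$. After normalizing $\nu$ to a probability vector, the right side equals $\delta$. This contradicts Lemma~\ref{lem:average}.

So there is a finitely supported $\cP$ with $\E_{P\sim\cP}\,h_P(S,S')<\delta$ for every $(S,S')\in\mathcal E$. The law of $P$ does not depend on the input. Therefore this expectation is exactly $\int(\mu_{S'}-e^\epsilon\mu_S)_+$, where $\mu_S$ is the joint density of $(P,y,\hat x)$ on input $S$. Hence the triple is $(\epsilon,\delta)$-DP. \qed

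\section{Proofs of Theorems~\ref{thm:general} and~\ref{thm:hilbert}}
\label{app:utility}

\subsection{Proof of Theorem~\ref{thm:general}}

Fix $P$, $S$ and $t$. Call $x$ \emph{bad} if every $T$ with $\pi(T)=x$ has $b(S,T)>t$. Almost surely $p_S(y)>0$, and then~\eqref{eq:self} gives
\[
q_S(x\mid y)\le\left(\frac{v_x(S,y)}{v_{\pi(S)}(S,y)}\right)^{1/r}\le\left(\frac{2v_x(S,y)}{\sqrt{p_S(y)}}\right)^{1/r}.
\]
The rows of $W$ sum to $1$, so for bad $x$,
\[
\E_{y\sim p_S}\frac{v_x(S,y)}{\sqrt{p_S(y)}}=\sum_{T:\,\pi(T)=x}W(S,T)\int\sqrt{p_Sp_T}\le e^{-t}.
\]
By Jensen's inequality, each bad $x$ is output with probability at most $(2e^{-t})^{1/r}\le2e^{-t/r}$. Sum over the at most $M$ bad outputs and average over $P$. \qed

\subsection{Proof of Theorem~\ref{thm:hilbert}}

\textbf{Finite domains.}
If $\cD$ is finite, then $\Phi(\cD)$ spans a finite-dimensional subspace. Let $\cM$ add $\mathcal N(0,\sigma^2I)$ to $\Phi(S)$ in that subspace, with $\sigma=3\Delta\sqrt\Lambda/\epsilon$. Since $9\Lambda>8\ln(2.5/\delta)$, Proposition~\ref{pro:gauss} shows that $\cM$ is $(\epsilon/2,\delta/2)$-DP. Completing the square gives $b(S,T)=\|\Phi(S)-\Phi(T)\|^2/(8\sigma^2)$.

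Put $V=8\sigma^2r=504\Lambda^2\Delta^2/\epsilon^3$. Proposition~\ref{pro:privacy} and Theorem~\ref{thm:general} give an $(\epsilon,\delta)$-DP mechanism with
\begin{equation}
\label{eq:tail}
\Pr[\rho(\hat x,S)>R]\le2Me^{-R^2/V}\qquad\text{for all $S\in\cD$ and $R\ge0$.}
\end{equation}

\textbf{Arbitrary domains.}
A mechanism with outputs in $\cX$ is a point $(Q_S)_{S\in\cD}$ in a product of probability simplices, and this product is compact. We require
\[
\sum_x\big(Q_{S'}(x)-e^\epsilon Q_S(x)\big)_+\le\delta\quad(S\sim S'),
\qquad
\sum_{x:\,\rho(x,S)>R}Q_S(x)\le2Me^{-R^2/V}\quad(S\in\cD,\ R\ge0).
\]
Each constraint defines a closed set. Any finitely many of them involve only a finite set $\cD_0$ of datasets. Restricting the domain to $\cD_0$ can only increase $\rho$, so the mechanism constructed above for $\cD_0$, extended arbitrarily, satisfies these constraints. By compactness, one mechanism satisfies all of them. Thus privacy and~\eqref{eq:tail} hold for every $\cD$.

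\textbf{The stated bounds.}
Setting $R^2=V\ln(2M/\beta)$ in~\eqref{eq:tail} gives~\eqref{eq:main}, since $\sqrt{504}<23$. Integrating the tail gives
\[
\E[\rho^2]\le\int_0^\infty\min\{1,2Me^{-s/V}\}\,ds=V(\ln(2M)+1)\le V\ln(6M).
\]
This completes the proof. \qed

\section{Proof of Corollary~\ref{cor:risk}}
\label{app:cor}

(a) Let $\pi(T)$ minimize $f(\cdot;T)$. If $x=\pi(T)$ and $R=\|\Phi(T)-\Phi(S)\|$, then
\[
f(x;S)\le f(x;T)+GR\le f(\pi(S);T)+GR\le f(\pi(S);S)+2GR .
\]
Taking the infimum over $T$ gives
\begin{equation}
\label{eq:excess}
f(x;S)-\min_{x'}f(x';S)\le2G\rho(x,S).
\end{equation}
Apply Theorem~\ref{thm:hilbert} and $\E\rho\le(\E\rho^2)^{1/2}$.

(b) A maximal $(G\Delta/L)$-separated subset of $\cX$ has at most $(1+2AL/(G\Delta))^d$ points. For every $S$, its best point is within $G\Delta$ of the infimum. Apply (a) to this subset.

(c) Put $\alpha=G\Delta$. The function $f(x;S)+\alpha\|x\|$ is continuous and coercive, so it has a minimizer $x_S$. Comparison with $x=0$ gives $\|x_S\|\le F_0/\alpha$, and first-order optimality gives $\|\nabla f(x_S;S)\|\le\alpha$. Take an $(\alpha/L)$-net of the ball of radius $F_0/\alpha$ with at most $(1+2LF_0/\alpha^2)^d$ points. For every $S$, the net contains a point with gradient norm at most $2\alpha$. The objective $\|\nabla f(x;S)\|$ satisfies Assumption~\ref{ass:lip}, so (a) applies to it on this net. \qed

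\section{Proof of Theorem~\ref{thm:lp}}
\label{app:lp}

(a) By Schoenberg's theorem~\cite{sch38}, for $1\le p\le2$ there is a map $\iota$ from $l_p$ to a Hilbert space with $\|\iota(v)-\iota(v')\|^2=\|v-v'\|_p^p$. The statistic $\iota\circ\Phi$ has sensitivity $\Delta^{p/2}$. Let $\pi$ be a global minimizer, and define $\rho$ using the $l_p$ norm. Theorem~\ref{thm:hilbert} applied to $\iota\circ\Phi$ gives
\[
\E[\rho^p]\le504\,\Lambda^2\Delta^p\ln(6M)/\epsilon^3 .
\]
Inequality~\eqref{eq:excess} holds for any norm, and $\E\rho\le(\E\rho^p)^{1/p}$.

(b) Let $m=\lfloor\log_2M\rfloor$ and $k=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$. A dataset is an array $z\in\{\pm1\}^{m\times k}$, and adjacent datasets differ in one entry. Let
\[
\Phi(S)_i=\frac\Delta2\sum_{j=1}^kz_{ij},\qquad\cX=\{\pm1\}^m,\qquad\ell(x,v)=-Gm^{1/p-1}\langle x,v\rangle .
\]
Models may be duplicated to make $|\cX|=M$. The $l_p$ sensitivity is $\Delta$, and $\ell(x,\cdot)$ is $G$-Lipschitz by H\"older's inequality.

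For $s\in\{\pm1\}^m$, let $S_s$ have all entries of row $i$ equal to $s_i$. The excess risk of $x$ on $S_s$ is
\[
G\Delta k\,m^{1/p-1}\,|\{i:x_i\ne s_i\}|.
\]
Suppose that $s$ and $s'$ differ only in coordinate $i$. Applying the DP inequality $k$ times shows that the output laws on $S_s$ and $S_{s'}$ satisfy it with factor $e^{k\epsilon}\le e$ and additive term $\delta(e^{k\epsilon}-1)/(e^\epsilon-1)\le0.18$. Let $\gamma$ and $\gamma'$ be the probabilities of an error in coordinate $i$ on these two datasets. Then $1-\gamma\le e\gamma'+0.18$ and $1-\gamma'\le e\gamma+0.18$. Hence
\[
\frac{\gamma+\gamma'}2\ge\frac{0.82}{1+e}>\frac15 .
\]
For uniformly random $s$, the expected excess risk is therefore at least $G\Delta k\,m^{1/p}/5\ge G\Delta m^{1/p}/(10\epsilon)$. \qed

\section{Proof of Proposition~\ref{pro:explicit}}
\label{app:explicit}

The statistic has sensitivity $2/N$, so $y$ is $(\epsilon/2,\delta/2)$-DP by Proposition~\ref{pro:gauss}. For fixed $y$, each $c_x$ depends on $S$ only through Hamming distances, and so has sensitivity $1$. The second stage is thus $(\epsilon/2,0)$-DP by Proposition~\ref{pro:exp}, and composition gives privacy.

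Write $y=\Phi(S)+\sigma\xi$ with $\xi$ standard Gaussian, and let $\eta=N/(4\sigma w)$. With probability at least $1-\beta/2$, we have $|\langle\xi,\varphi(z)\rangle|\le w$ for all $z\in\cZ$. On this event, every $T$ satisfies $\langle\xi,\Phi(T)-\Phi(S)\rangle\le2w\,\mathrm{Ham}(S,T)/N$. Expanding the square gives
\begin{equation}
\label{eq:expand}
\mathrm{Ham}(S,T)+\eta\|y-\Phi(T)\|^2\ge\eta\|y-\Phi(S)\|^2+\eta\|\Phi(T)-\Phi(S)\|^2 .
\end{equation}
On the other hand, $c_{\pi(S)}\le\eta\|y-\Phi(S)\|^2$. By Proposition~\ref{pro:exp}, with probability at least $1-\beta/2$,
\[
c_{\hat x}\le\eta\|y-\Phi(S)\|^2+\frac4\epsilon\ln\frac{2M}\beta .
\]
Applying~\eqref{eq:expand} to the dataset $T$ that attains $c_{\hat x}$ yields
\[
\rho(\hat x,S)^2\le\frac{4\ln(2M/\beta)}{\epsilon\eta}=\frac{96\,w\sqrt{\ln(3/\delta)}\,\ln(2M/\beta)}{N^2\epsilon^2}.
\]
The claim follows since $96\sqrt2<144$. \qed

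\end{document}
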